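# Learning to Reason with Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon and Roth showed that an agent with membership queries can learn to answer all log *n*-CNF queries about a world that has a small DNF. We prove that this remains possible in polynomial time when every literal, in the world and in the queries, is replaced by an arbitrary parity equation. Such worlds may have exponential DNF size, and such queries may have no small monotone basis.

For a world that is a union of $s$ affine subspaces of $\{0,1\}^n$, and queries whose clauses contain at most $k$ equations, our randomized algorithm runs in time polynomial in $n$, $s$ and $2^k$. It makes $O((sn)^{1+\epsilon})$ mistakes for any fixed $\epsilon>0$, independently of $k$. In the original setting of $s$-term DNF worlds and $k$-CNF queries, we lower the mistake bound from at least $2^ks$ to $s$. When $k\ge\lceil\log s\rceil+1$, the first bound is nearly optimal and the second is optimal within a factor of two.

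*Key Words and Phrases:* affine formulas, computational learning, model-based reasoning, random walks

## 1. Introduction

Picture a technician who is put in charge of an unfamiliar machine. The machine has several operating modes. In each mode some signals are fixed, and others are tied together by equalities and checksums. The technician may try out configurations in spare moments, and is shown a working configuration after wrongly declaring something impossible. We would like her to become reliable after a few such errors, even if she never obtains a description of the machine.

The Learning to Reason framework of Khardon and Roth [1997] formalizes this task. An agent is asked repeatedly whether an unknown world $f$ implies a query $\alpha$. Their main result (Theorem 6.5.1.1) concerns *common* query classes, those with a fixed monotone basis $B$ of polynomial size. If $f$ has a DNF with $s$ terms, their agent runs in polynomial time and makes at most $|B|s$ mistakes. The leading example is the class of log *n*-CNF queries. The result is striking because no efficient algorithm is known for learning to classify DNF.

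That theorem does not help our technician. A single checksum can force exponential DNF size. The algorithm also explores the world by changing one bit at a time, which always breaks a checksum involving that bit. We show that the agent can learn which simultaneous changes to try.

### 1.1. Overview of the Paper

A *linear clause* is a disjunction of parity equations, such as $(x_1+x_2+x_5=0)\vee(x_2+x_3=1)$. Its *width* is the number of equations, and each equation may involve any number of variables. We prove the following.

— Let the world be a union of $s$ affine subspaces, and let the queries be conjunctions of linear clauses of width $k$. There is a Learning to Reason algorithm that runs in time $\mathrm{poly}(n,s,2^k)$ and makes at most $14(sn)^{1+\epsilon}$ mistakes (Theorem 5.1). This is the main result.

— Let the world be an $s$-term DNF, and let the queries be $k$-CNF formulas. Then $s$ mistakes suffice, again in time $\mathrm{poly}(n,s,2^k)$ (Theorem 6.1).

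— Efficient algorithms need $\Omega(sn)$ mistakes in the first setting and $s/2$ in the second, already for clauses of width $\lceil\log s\rceil+1$ (Theorem 7.1).

Both algorithms are randomized, whereas the algorithm of Khardon and Roth is deterministic. Our mistake bounds hold with probability at least $1-2^{-n}$ over an entire infinite, adaptively chosen sequence of queries.

For DNF worlds, the new queries can be combined with any common class (Corollary 5.3.1). For the larger class of worlds this cannot be expected: adding Horn queries would yield an algorithm for learning to classify DNF (Claim 7.2).

### 1.2. Comparison with Related Work

The closest result is the theorem of Khardon and Roth, which rests on the monotone theory of Bshouty [1995]. Later work treated partial observations [Khardon and Roth 1999], first-order Horn expressions [Khardon 1999], and queries that are valid with high probability under a distribution [Juba 2013]. We know of no later improvement to the bound $|B|s$ for $k$-CNF queries, and of no polynomial-time extension to the worlds or queries studied here.

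Both of our languages have been studied for their own sake. Disjunctions of affine formulas are a knowledge compilation language [Fargier and Marquis 2008], and are known in circuit complexity as DNFs of parities [Cohen and Shinkar 2016]. Linear clauses are used in satisfiability solving [Beame and Sun 2026]. Zanuttini [2002] studied the learning of affine approximations, which corresponds to $k=1$. The standard linear algebra behind that case gives $n^{O(k)}$ mistakes in general (Section 3), which is quasipolynomial at $k=\log n$.

Results on classification do not give our theorem. The algorithm of Jackson [1997] is tied to the uniform distribution, which gives negligible weight to a subspace of large codimension. Distribution-free learning of DNF is hard under complexity and cryptographic assumptions, even with membership queries [Daniely and Shalev-Shwartz 2016; Angluin and Kharitonov 1995].

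Our methods draw on several earlier ideas. Alman et al. [2025] use a random walk on the models of a DNF to list-decode one term in quasipolynomial time. The fact that a walk becomes locally stationary long before it mixes is developed by Liu et al. [2024]; see also Cheng et al. [2023]. Section 4 is a self-contained version of that fact. We also use the Occam argument of Blumer et al. [1987], and a packing of translates of the kind familiar from additive combinatorics [Tao and Vu 2006]. The new ingredients are the construction of the walk's moves from earlier mistakes, and the proof that the space spanned by the useful moves must grow.

Section 2 gives the definitions, and Section 3 examines the existing methods. Section 4 analyzes the walk. Sections 5 and 6 present the two algorithms, and Section 7 proves the lower bounds.

## 2. Preliminaries

We identify $\{0,1\}^n$ with $\mathbb F_2^n$, and a Boolean function with its set of models. Throughout, $n\ge2$, $s\ge1$ and $1\le k\le n$. Logarithms are to base 2, $e_i$ is the $i$th unit vector, and $Y+Z=\{y+z: y\in Y,\ z\in Z\}$.

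A *flat* is a nonempty affine subspace $V$. Its *direction* is the linear space $\operatorname{dir}V=V+V$. The models of a satisfiable term form a flat, so an $s$-term DNF is a union of at most $s$ flats.

We write $H$ for entropy and $D$ for relative entropy. We use the chain rule, the concavity of $H$, the joint convexity of $D$, and Pinsker's inequality in the form $\|p-p'\|_1^2\le 2D(p\|p')$ [Cover and Thomas 2006].

### 2.1. Reasoning

*Definition 2.1.1.* A *$k$-CNF$_\oplus$ formula* is an explicitly given conjunction of linear clauses, each of width at most $k$.

The assignments that falsify such a clause, if there are any, form a flat $A$ of codimension at most $k$. Thus $\operatorname{dir}A$ has at most $2^k$ cosets.

*Definition 2.1.2.* Given $\Gamma\subseteq f$, the *model-based test* answers "no" to the question $f\models\alpha$ if some element of $\Gamma$ falsifies $\alpha$. Otherwise it answers "yes".

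A "no" from this test is always correct.

### 2.2. The Learning Interface

We use the interface of Khardon and Roth's Theorem 6.5.1.1. The membership oracle $MQ(f)$ returns $f(x)$ for a chosen $x$. The reasoning oracle $RQ(f,\mathcal Q)$ presents a query $\alpha\in\mathcal Q$, receives the agent's answer, and says whether it was right. After a wrong "yes" it also provides a counterexample $x\in f\setminus\alpha$.

The agent may use $MQ(f)$ between queries, but not while answering one. We allow the reasoning oracle to choose queries and counterexamples with knowledge of all the agent's past coin tosses.

## 3. Storing Counterexamples

The simplest agent stores every counterexample in $\Gamma$. On $k$-CNF$_\oplus$ queries it makes at most $\sum_{i\le k}\binom ni$ mistakes, in any world. Indeed, the indicator of the falsifying flat of a violated clause is a polynomial of degree at most $k$ over $\mathbb F_2$. It vanishes on $\Gamma$ and equals 1 at the counterexample. So the vectors of values of the monomials of degree at most $k$, at successive counterexamples, are linearly independent.

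The monotone theory does not remove the exponent $k$. Let $n$ be even, $k\le n/2$, and $f=\{(z,z):z\in\{0,1\}^{n/2}\}$. No two models are adjacent, so the local search of Khardon and Roth never leaves the counterexample. For each $k$-element set $J\subseteq\{1,\dots,n/2\}$, present the clause $\bigvee_{i\in J}\overline{x_i}$ with the counterexample $(1_J,1_J)$. All earlier counterexamples satisfy this clause. Their algorithm therefore makes $\binom{n/2}{k}$ mistakes on a single flat.

Parity queries are a separate obstacle. A set $B$ is a monotone basis for $\alpha$ exactly when every $y\notin\alpha$ has some $b\in B$ for which the smallest subcube containing $y$ and $b$ misses $\alpha$. If $\alpha$ is $x_1+\dots+x_n=0$, every neighbor of such a $y$ satisfies $\alpha$. This forces $b=y$, so $|B|\ge2^{n-1}$.

## 4. Exploring the World by Random Walks

We replace local search by the procedure in Figure 1. It receives a membership test for a set $G\subseteq\mathbb F_2^n$, a point $x\in G$, a nonempty set $R\subseteq\mathbb F_2^n$ of *moves*, and a positive integer $T$.

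> **Procedure Walk**$(G,x,R,T)$
>
> 1. Set $y\leftarrow x$ and choose $t$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $t$ times: choose $v\in R$ uniformly, and if $y+v\in G$, set $y\leftarrow y+v$ with probability $1/2$.
> 3. Return $y$.

FIG. 1. The Procedure *Walk*.

Let $\nu$ be the distribution of the output. For a distribution $p$ on $G$, let $P_vp$ be the result of one step with the move $v$. For $y\in G$ we have $P_vp(y)=(p(y)+p(y+v))/2$ if $y+v\in G$, and $P_vp(y)=p(y)$ otherwise.

LEMMA 4.1. *For every distribution $p$ on $G$ and every $v$, $D(p\|P_vp)=H(P_vp)-H(p)$. Moreover,*
$$\sum_{v\in R}D(\nu\|P_v\nu)\le \frac{n|R|}{T}.$$

PROOF. The operator $P_v$ averages over the blocks of a partition of $G$ into pairs and singletons. On each block, $P_vp$ is constant and has the same total mass as $p$. Hence $-\sum_y p(y)\log P_vp(y)=H(P_vp)$, which is the first assertion.

Let $p_t$ be the distribution after $t$ steps, so that $p_{t+1}=|R|^{-1}\sum_vP_vp_t$. By concavity,
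$$H(p_{t+1})-H(p_t)\ge\frac1{|R|}\sum_{v\in R}D(p_t\|P_vp_t).$$
The left sides, for $0\le t<T$, sum to at most $n$. Since $\nu=T^{-1}\sum_{t<T}p_t$ and $P_v$ is linear, joint convexity of $D$ gives the second assertion. □

The walk need not mix in $G$. Inside any flat contained in $G$, however, it spreads along all the moves that preserve the flat.

LEMMA 4.2. *Let $V\subseteq G$ be a flat, let $W$ be the span of $R\cap\operatorname{dir}V$, and let $\gamma=\sqrt{2n|R|/T}$. For every $Q\subseteq V$,*
$$\nu(Q)\le\nu(V)\frac{|Q|}{|W|}+n\gamma.$$

PROOF. For $w\in\operatorname{dir}V$, put
$$\delta(w)=\tfrac12\sum_{y\in V}|\nu(y)-\nu(y+w)|.$$
If $v\in R\cap\operatorname{dir}V$, then $y+v\in G$ for every $y\in V$. Therefore $\delta(v)\le\|\nu-P_v\nu\|_1\le\gamma$, by Lemma 4.1 and Pinsker's inequality. The triangle inequality gives $\delta(w+w')\le\delta(w)+\delta(w')$. Every $w\in W$ is a sum of at most $n$ elements of $R\cap\operatorname{dir}V$, so $\delta(w)\le n\gamma$.

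The measures $\nu(\cdot)$ and $\nu(\cdot+w)$ have the same total mass on $V$. It follows that $\nu(Q)\le\nu(Q+w)+n\gamma$ for every $w\in W$. Now average over $w$, and observe that
$$\sum_{w\in W}\nu(Q+w)=\sum_{z\in Q}\nu(z+W)\le|Q|\,\nu(V).\qquad\square$$

## 5. Learning to Reason with Parity Queries

Fix $0<\epsilon\le1$, and define
$$\kappa=\lceil\epsilon\log(sn)\rceil,\qquad r=\Big\lceil\frac{2k+1}{\kappa}\Big\rceil,\qquad m=r2^\kappa,\qquad M=s(m+1)\big(\lfloor n/k\rfloor+1\big),$$
$$\lambda=n+1+\lceil\log(M+1)\rceil,\qquad N=4s(m+1)\big(n(n+1)2^k+\lambda\big).$$
We have $r\le3k$ and $2^\kappa\le2(sn)^\epsilon$, so $m+1\le7k(sn)^\epsilon$. Also $\lfloor n/k\rfloor+1\le 2n/k$. Thus
$$M\le14(sn)^{1+\epsilon}\qquad\text{and}\qquad\binom mr\ge\Big(\frac mr\Big)^r\ge2^{2k+1}.\tag{1}$$

The algorithm, shown in Figure 2, keeps a set $S$ of *samples* and a smaller set $X$ of *anchors*. All of them are models of $f$. From these it computes
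$$\Sigma=\{0\}\cup\{u+u'+a_1+\dots+a_{4r}: u,u'\in S,\ a_1,\dots,a_{4r}\in X\},\qquad\Gamma=f\cap(X+\Sigma).\tag{2}$$
Repetitions are allowed in the sums.

The reason for this choice is that a sum of an even number of points of one flat is a move that preserves the flat. The agent cannot tell which points share a flat, so it tries all the short sums. Only two summands are taken from $S$, which keeps $\Sigma$ small enough to enumerate.

> **Algorithm L2R-Parity**
>
> 1. Set $S,X,\Gamma\leftarrow\emptyset$ and $\Sigma\leftarrow\{0\}$.
> 2. Receive a query $\alpha$, and answer it by the model-based test on $\Gamma$.
> 3. If the answer was wrong and at most $M$ updates have been made, perform an *update*:
>    - (a) Choose a clause of $\alpha$ falsified by the counterexample $x$. Let $A$ be its falsifying flat, and set $R\leftarrow\Sigma\cap\operatorname{dir}A$.
>    - (b) Run Walk$(f\cap A,\ x,\ R,\ 32n^3s^2|R|)$ independently $N$ times, using $MQ(f)$.
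>    - (c) Add all the outputs to $S$, and the first $s\lambda$ outputs to $X$.
>    - (d) Recompute $\Sigma$ and $\Gamma$ by Eq. (2), using $MQ(f)$.
> 4. Return to Step 2.

FIG. 2. The Algorithm *L2R-Parity*.

THEOREM 5.1. *Let $f$ be a union of at most $s$ flats, and let the queries be $k$-CNF$_\oplus$ formulas. Algorithm L2R-Parity spends time $(sn)^{O(1)}2^{O(k/\epsilon)}\mathrm{poly}(|\alpha|)$ on each query $\alpha$, including the update. With probability at least $1-2^{-n}$, it makes at most $14(sn)^{1+\epsilon}$ mistakes in total.*

In particular, the algorithm runs in polynomial time when $s$ is polynomial in $n$ and $k=O(\log n)$.

For the proof, fix a representation $f=\bigcup_jV_j$ with at most $s$ flats, and write $L_j=\operatorname{dir}V_j$. We attach the following objects to the $t$th update.

- $A_t$ is the chosen falsifying flat, and $K_t=\operatorname{dir}A_t$.
- $\Sigma_t$ is the value of $\Sigma$ just before the update.
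- $\nu_t$ is the output distribution of the walk.
- $j(t)$ is the least $j$ with $\nu_t(V_j)\ge1/s$. We say that the update is *charged* to $j(t)$.
- $W_t$ is the span of $\Sigma_t\cap K_t\cap L_{j(t)}$.
- $U_t$ is the set of outputs of this update that lie in $V_{j(t)}$.

All of these except $U_t$ are determined before the walks are run. We show first that $U_t$ behaves like a set of size $|W_t|$, although it may be exponentially smaller. We then show that $\dim W_t$ grows along the updates charged to any one flat.

### 5.1. The Effect of One Mistake

*Definition 5.1.1.* A nonempty set is *simple* if it is a union of at most $2^k$ flats. Update $t$ is *good* if

(i) at least one of its first $s\lambda$ outputs lies in $V_{j(t)}$, and

(ii) whenever $Z_0,\dots,Z_m$ are simple sets that each contain $U_t$, we have $|Z_0\cap\dots\cap Z_m|\ge|W_t|/2$.

LEMMA 5.1.2. *Conditioned on everything that precedes its walks, an update is good with probability at least $1-2^{1-\lambda}$.*

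PROOF. Omit the index $t$, and let $V=V_j\cap A$. Since $\nu$ is supported on $A$, we have $\nu(V)\ge1/s$. Thus $V$ is a flat contained in $f\cap A$, with direction $L_j\cap K$. The span of $R\cap\operatorname{dir}V$ is exactly $W$.

Condition (i) fails with probability at most $(1-1/s)^{s\lambda}\le2^{-\lambda}$.

Every flat is the affine hull of $n+1$ points, so there are at most $2^{n(n+1)2^k}$ simple sets. Let $\eta=1/(4s(m+1))$. A fixed simple set $Z$ with $\nu(V\setminus Z)>\eta$ contains $U$ with probability at most
$$(1-\eta)^N\le2^{-\eta N}=2^{-n(n+1)2^k-\lambda}.$$
So, except with probability $2^{-\lambda}$, every simple set $Z\supseteq U$ has $\nu(V\setminus Z)\le\eta$.

Suppose this holds, and let $Z_0,\dots,Z_m$ be as in (ii). The set $Q=V\cap Z_0\cap\dots\cap Z_m$ has $\nu(Q)\ge\nu(V)-1/(4s)$. The walk length in Step 3(b) gives $n\gamma=1/(4s)$ in Lemma 4.2. Hence
$$\nu(V)\frac{|Q|}{|W|}\ge\nu(V)-\frac1{2s}\ge\frac{\nu(V)}2,$$
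which proves (ii). □

### 5.2. The Growth of the Moves

Each mistake produces a flat that misses all of $\Gamma$. We use these flats to separate many translates of one large set.

LEMMA 5.2.1. *Let $t_0<t_1<\dots<t_{m+1}$ be good updates charged to the same $j$. Then*
$$\dim W_{t_{m+1}}\ge\dim W_{t_0}+k.$$

PROOF. Write $U=U_{t_0}$, $W=W_{t_{m+1}}$ and $K=K_{t_{m+1}}$. By condition (i), for each $0\le i\le m$, update $t_i$ supplies an anchor $y_i\in V_j\cap A_{t_i}$. For $I\subseteq\{1,\dots,m\}$, put
$$v_I=\sum_{i\in I}(y_i+y_0).$$
Then $v_I\in L_j$ and $v_I+v_{I'}=v_{I\triangle I'}$. Let $\mathcal I$ be the family of subsets of $\{1,\dots,m\}$ of size at most $r$.

For $1\le i\le m+1$, we have
$$u+u'+v_J\in\Sigma_{t_i}\cap L_j\quad\text{whenever } u,u'\in U,\ J\subseteq\{1,\dots,i-1\},\ |J|\le2r.\tag{3}$$
Membership in $L_j$ holds because $U\subseteq V_j$. For membership in $\Sigma_{t_i}$, note that $v_J$ is a sum of $2|J|$ anchors, all stored before update $t_i$. It can be padded to $4r$ anchors by adding pairs $y_0+y_0$.

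*A set that contains the translates.* Let $Y=\bigcup_{I\in\mathcal I}(U+v_I)$. By Eq. (3), the sum of any two points of $Y$ lies in $\Sigma_{t_{m+1}}\cap L_j$. If the two points are in the same coset of $K$, their sum also lies in $K$, and hence in $W$. Since $K$ has at most $2^k$ cosets, $Y$ meets at most $2^k$ cosets of $W$. Therefore
$$|Y+W|\le2^k|W|.\tag{4}$$

Define $Z_0=U+W$, and $Z_i=U+K_{t_i}$ for $1\le i\le m$. The set $Z_0$ is simple because $U\subseteq Y$. Each other $Z_i$ is simple because $K_{t_i}$ has at most $2^k$ cosets. All these sets contain $U$. By condition (ii) for update $t_0$, their intersection $Q$ satisfies
$$|Q|\ge|W_{t_0}|/2.\tag{5}$$
Since $Q\subseteq U+W$, we also have $Q+v_I\subseteq Y+W$ for every $I\in\mathcal I$.

*The translates are disjoint.* Suppose that $z+v_I=z'+v_{I'}$, where $z,z'\in Q$ and $I,I'\in\mathcal I$ are distinct. Let $i$ be the largest element of $I\triangle I'$, and let $J=(I\triangle I')\setminus\{i\}$. Then
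$$y_i=y_0+z+z'+v_J.$$
As $z,z'\in Z_i$, there are $u,u'\in U$ with $z+u\in K_{t_i}$ and $z'+u'\in K_{t_i}$. Consider the point
$$g=y_0+(u+u'+v_J).$$
It differs from $y_i$ by an element of $K_{t_i}$, so $g\in A_{t_i}$.

On the other hand, Eq. (3) shows that $g\in y_0+L_j\subseteq f$ and $g\in y_0+\Sigma_{t_i}$. So $g$ belonged to $\Gamma$ just before update $t_i$. The query that caused this update is falsified by $g$, and would have been answered "no". This is impossible, since updates follow only wrong "yes" answers.

*Counting.* By disjointness and Eqs. (1), (4) and (5),
$$2^k|W|\ge|\mathcal I|\,|Q|\ge2^{2k+1}\cdot\frac{|W_{t_0}|}2.$$
Thus $|W|\ge2^k|W_{t_0}|$. □

### 5.3. The Mistake Bound

PROOF OF THEOREM 5.1. The algorithm performs at most $M+1$ updates. By Lemma 5.1.2, all of them are good except with probability at most $(M+1)2^{1-\lambda}\le2^{-n}$.

Suppose they are all good and that more than $M$ mistakes occur. Then there are $M+1$ updates. With $c=\lfloor n/k\rfloor+1$, at least $(m+1)c+1$ of them are charged to the same flat. Applying Lemma 5.2.1 successively $c$ times gives a subspace of $\mathbb F_2^n$ of dimension at least $ck>n$, a contradiction. The mistake bound follows from Eq. (1).

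For the running time, note that $|X|\le(M+1)s\lambda=(sn)^{O(1)}$ and $|S|\le(M+1)N=(sn)^{O(1)}2^k$. The choice of $r$ gives
$$(sn)^r\le sn\cdot2^{(2k+1)/\epsilon}.$$
So the $|S|^2|X|^{4r}$ sums in Eq. (2) can be enumerated in time $(sn)^{O(1)}2^{O(k/\epsilon)}$. Computing $\Gamma$, running the walks, and performing the model-based test take time polynomial in this quantity and in $|\alpha|$. □

The value of $s$ need not be known. Try $s'=1,2,4,\dots$, and restart whenever the mistake bound for $s'$ is exceeded. With probability at least $1-2^{-n}$, no guess beyond the first $s'\ge s$ is reached, and the total number of mistakes is $O((sn)^{1+\epsilon})$.

For DNF worlds, all the queries that could be answered before remain available.

COROLLARY 5.3.1. *Let $f$ have a DNF with $s$ terms, and let $\mathcal Q$ be a common class with a given basis $B$. Consider queries $\alpha\wedge\beta$, presented as pairs, with $\alpha\in\mathcal Q$ and $\beta$ a $k$-CNF$_\oplus$ formula. For fixed $\epsilon$, there is an algorithm that runs in time polynomial in $n,s,|B|,2^k$ and the query length, and with probability at least $1-2^{-n}$ makes at most $|B|s+14(sn)^{1+\epsilon}$ mistakes.*

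PROOF. Answer $\alpha$ by Algorithm Ex-L2R-DNF of Khardon and Roth, and $\beta$ by L2R-Parity. Say "yes" if both do. Neither algorithm errs on a "no", and each changes state only after a mistake. After a wrong "yes", pass the counterexample to an algorithm whose part of the query it falsifies. Each algorithm then sees a legal sequence of its own mistakes, and the two bounds add. □

## 6. Learning to Reason with One Mistake per Term

We return to DNF worlds and $k$-CNF queries. A basis for this class must contain an assignment falsifying each of the $2^k$ full clauses on $x_1,\dots,x_k$. So the bound $|B|s$ is at least $2^ks$. We remove the factor $|B|$ altogether.

For a model $y$, let $C_y$ be the subcube through $y$ whose free coordinates are those $i$ with $y+e_i\in f$. It can be computed with $n$ membership queries, and it contains every term that $y$ satisfies. We show that after a random walk, $C_y$ is likely to be only polynomially larger than such a term. The algorithm is in Figure 3, where
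$$\lambda'=n+1+\lceil\log s\rceil,\qquad N'=2^{3k+2}s^2\big(\lceil k\log(2n+1)\rceil+\lambda'\big).$$

> **Algorithm L2R-Terms**
>
> 1. Start with $\Gamma=\emptyset$, and answer every query by the model-based test.
> 2. After each of the first $s$ mistakes:
>    - (a) Let $A$ be the falsifying subcube of a clause of the query that the counterexample $x$ falsifies.
>    - (b) Run Walk$(f\cap A,\ x,\ \{e_1,\dots,e_n\},\ n^2)$ independently $\lambda'$ times.
>    - (c) For each output $y$, draw $N'$ independent uniform points of $C_y$. Add those that satisfy $f$ to $\Gamma$.

FIG. 3. The Algorithm *L2R-Terms*.

THEOREM 6.1. *Let $f$ have a DNF with at most $s$ terms, and let the queries be $k$-CNF formulas. Algorithm L2R-Terms spends time polynomial in $n,s,2^k$ and $|\alpha|$ on each query $\alpha$. With probability at least $1-2^{-n}$, it makes at most $s$ mistakes.*

PROOF. The time bound is immediate. Call a term $\tau$ *settled* if every clause of width at most $k$ that is falsified somewhere in $\tau$ is falsified by a point of $\Gamma$. A settled term stays settled, and no mistake is possible once all terms are settled. We show that each update, conditioned on the past, settles a new term with probability at least $1-2^{1-\lambda'}$. This suffices, since $s2^{1-\lambda'}\le2^{-n}$.

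Let $G=f\cap A$, and let $y$ be an output of the walk, with distribution $\nu$. Let $\tau(y)$ be the first term that $y$ satisfies, and let $\deg(y)$ be the number of $i$ with $y+e_i\in G$. Since $A$ fixes at most $k$ coordinates, $\dim C_y\le\deg(y)+k$.

We bound the expected degree as in the entropy proof of the edge-isoperimetric inequality [Boucheron et al. 2013]. Write $y_{-i}$ for $y$ without its $i$th coordinate. The operator $P_{e_i}$ preserves the distribution of $y_{-i}$. It makes the $i$th bit uniform if both extensions of $y_{-i}$ lie in $G$; otherwise that bit is determined by $y_{-i}$. Hence
$$H(P_{e_i}\nu)-H(\nu)=\Pr[y+e_i\in G]-H(y_i\mid y_{-i}).$$
By Lemma 4.1, these quantities sum to at most 1. Therefore
$$\mathbb E\deg(y)\le1+\sum_iH(y_i\mid y_{-i})\le1+H(y)\le1+\log s+\mathbb E\dim\tau(y).$$
The second inequality follows from the chain rule, since conditioning cannot increase entropy. The third follows from $H(y)=H(\tau(y))+H(y\mid\tau(y))$.

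Thus the nonnegative variable $\dim C_y-\dim\tau(y)$ has mean at most $k+1+\log s$. By Markov's inequality, with probability at least $1/2$,
$$|\tau(y)|\ge2^{-2k-2}s^{-2}|C_y|.$$
Except with probability $2^{-\lambda'}$, some output has this property. Fix the first such output $y$. The term $\tau(y)$ was not settled, because $y\in\tau(y)\cap A$ whereas $\Gamma\cap A$ was empty.

A clause of width at most $k$ that is falsified somewhere in $\tau(y)$ is falsified on at least a $2^{-k}$ fraction of $\tau(y)$. These points are models, and they form at least a $2^{-3k-2}s^{-2}$ fraction of $C_y$. There are at most $(2n+1)^k$ clauses of width at most $k$. By the choice of $N'$ and a union bound, Step 2(c) settles $\tau(y)$ except with probability $2^{-\lambda'}$. □

## 7. Limits on Learning to Reason

The next theorem applies to every agent, whatever its knowledge representation.

THEOREM 7.1. *Let $h=\lfloor n/3\rfloor\ge1$, $s\le2^h$ and $k\ge\lceil\log s\rceil+1$. Consider a randomized agent that makes at most $q$ membership queries before answering its first $sh$ reasoning queries.*

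(i) *There are a union of $s$ flats and a sequence of ordinary clauses of width at most $k$ on which the agent makes at least $sh/2$ mistakes, with probability at least $1/2-q2^{-h}$.*

(ii) *The same holds for a DNF with at most $s$ terms, with $s/2$ in place of $sh/2$.*

PROOF. Write assignments as $(a,u,p)$, where $u,p\in\mathbb F_2^h$ and $a\in\mathbb F_2^{n-2h}$. Choose $a_1,\dots,a_s$ with distinct prefixes of length $\lceil\log s\rceil$. For each $j\le s$ and $i\le h$, choose independently a fair bit $c_{ji}$ and a uniform $p_{ji}\in\mathbb F_2^h$. Let $f$ be the union of the flats
$$V_j=(a_j,0,0)+\operatorname{span}\{(0,e_i,p_{ji}):c_{ji}=1\}.$$

Let $\alpha_{ji}$ be the clause saying that the prefix of $a$ differs from that of $a_j$, or $u_i=0$. Then $f\models\alpha_{ji}$ exactly when $c_{ji}=0$. Present these $sh$ clauses in a fixed order, using $(a_j,e_i,p_{ji})$ when a counterexample is needed. Call the pair $(j,i)$ *revealed* once its query has been answered.

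Consider a simulated run in which membership queries are answered as though $c_{ji}=0$ for all unrevealed pairs. In this run the agent's view is independent of the bits and vectors of the unrevealed pairs. Each answer is therefore wrong with conditional probability $1/2$. The number of mistakes is binomial, and is at least $sh/2$ with probability at least $1/2$.

The true and simulated oracles can disagree only at a point $(a_j,u,p)$ where $u_i=1$ for some unrevealed pair $(j,i)$ and $p=\sum_{i'}u_{i'}p_{ji'}$. Given the simulated view, this has probability at most $2^{-h}$ for each membership query. So the true and simulated runs coincide except with probability at most $q2^{-h}$. Averaging over $f$ proves (i).

For (ii), use only the pairs $(j,1)$, and take $f=\{(a_j,e_1,p_{j1}):c_{j1}=1\}$. The same argument applies. □

Finally, two natural enlargements of the query class in Theorem 5.1 meet obstacles. The last assertion below adapts the reduction in Theorem 4.1 of Khardon and Roth [1997].

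CLAIM 7.2. *Let $n$ be even. For a world consisting of one flat, a correct model-based test may need $2^k$ models for $k$-CNF queries, and $2^{n/2}$ models for Horn queries. Moreover, any polynomial-time, polynomial mistake-bound algorithm for unions of flats and Horn queries yields such an algorithm for classifying DNF with membership queries.*

PROOF. If $f=\mathbb F_2^n$, each of the $2^k$ full clauses on $x_1,\dots,x_k$ needs its own falsifying model.

For a function $g$ of $n/2$ variables, let $f_g=\{(z,\bar z):g(z)=1\}$. If $g$ has $s$ terms, then $f_g$ is a union of at most $s$ flats. Let $\alpha_z$ be the Horn clause consisting of the negations of the variables that equal 1 in $(z,\bar z)$. Among the points $(z',\bar z')$, only $(z,\bar z)$ falsifies it. Taking $g\equiv1$ gives the bound $2^{n/2}$.

For general $g$, we have $f_g\models\alpha_z$ exactly when $g(z)=0$. To classify $z$, present $\alpha_z$, and supply $(z,\bar z)$ if a counterexample is needed. A membership query to $f_g$ takes at most one membership query to $g$. □

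## 8. Conclusions

Learning to Reason with clauses of logarithmic width needs neither a small DNF for the world nor a small monotone basis for the queries. It is enough that the world be a small union of flats and that each clause exclude a flat of small codimension. The agent can then build its means of exploration from its own mistakes. The width of the queries affects the time spent between mistakes, but not our bound on their number.

Two questions remain open. The first is whether Theorem 5.1 can be achieved deterministically. The second is whether $O(sn)$ mistakes suffice in polynomial time.
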